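# The Long-Horizon Solution of Constrained Bi-level Preference-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which policy solves the constrained bi-level formulation of preference-based reinforcement learning, in which a reward and a cost are fitted to feedback on their own optimal policy. For uniformly mixing environments with general state and action spaces, we identify the solution as the horizon $H$ tends to infinity. Its expected true cost, summed over the whole horizon, is at most $o(1)$. Its reward is the expert's reward up to a constant and a scale. The scale minimizes an explicit function of one variable and need not equal one, so the regret can be linear in $H$ even with unlimited feedback. This function jumps where the constraint becomes active, and on an open set of instances the solution converges to the jump. In contrast, fixed points of alternating training converge to the expert's policy.

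## 1 Introduction

Preference-based reinforcement learning (PbRL) fits a reward function to an expert's comparisons of trajectories [1]. When behavior must also be safe, a cost function is fitted to safety comparisons and violation labels [2]. The usual procedure alternates between fitting these functions and optimizing the policy. Bi-level PbRL [3, 4] instead treats the policy that generates the data as part of the fitting objective. Mao, Xu, Liu and Zhu [5] combine the two ideas in a constrained bi-level problem and propose a hypergradient algorithm for it.

Analyses of such problems mainly concern how quickly an algorithm reaches a stationary point. Two questions about the solution itself remain. The first is optimality. A model can lower its loss by predicting labels better, but also by inducing a policy whose labels are easier to predict. The second is safety. The learned cost also moves the policy, and the logistic model used for violation labels is misspecified when those labels are exact. It is therefore unclear whether the solution respects the true constraint.

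**Contribution.** We answer both questions for long horizons. First, we reduce the bi-level problem over a compact model class to the minimization of one explicit scalar function. This determines the optimal value and all limits of optimal policies. Second, we prove that the total expected constraint violation vanishes, including with exact violation labels. Third, we show that the regret can be linear in the horizon, whereas fixed points of alternating training recover the expert's policy. Fourth, we show that the solution can be robustly attracted to the degenerate point of the lower level, and that the safety guarantee fails without mixing.

**Related works.** Appendix A compares these results with earlier work and credits the tools we use.

## 2 Model and Problem statement

**Markov Decision Process (MDP).** The state space $S$ and action space $A$ carry probability measures $ds$ and $da$, with product $\mu$. Policies, transitions and the initial distribution are densities with respect to these measures. The horizon is $H$ and the discount factor is one. Except in Proposition 6.2, we assume uniform mixing: for some $\varepsilon\in(0,1)$,

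$$P(s'|s,a)\ge\varepsilon\quad\text{for all }s,a,s'.\tag{1}$$

For $f\in L^\infty(\mu)$, write $J_f(\tau)=\sum_{h=0}^{H-1}f(s_h,a_h)$ and $J_f(\pi)=E^\pi J_f(\tau)$. For a pair of trajectories, write $D_f=J_f(\tau_0)-J_f(\tau_1)$.

**Expert's feedback.** The expert has a bounded reward $r_e$ and a bounded cost $c_e$. Comparisons follow the Bradley–Terry model. With $\sigma(x)=1/(1+e^{-x})$, trajectory $\tau_0$ is reported as more rewarding with probability $\sigma(D_{r_e})$ and as more costly with probability $\sigma(D_{c_e})$.

Each trajectory also receives a violation label $z=\operatorname{sgn}(J_{c_e}(\tau)+\omega\xi)$. Here $\xi$ is independent standard logistic noise, $\omega\in[0,1]$ is fixed, and $\operatorname{sgn}0=-1$. The value $\omega=0$ gives the exact labels defined in [5]. The value $\omega=1$ gives the labels that its loss models.

**Problem statement.** Determine the policy selected by the bi-level problem of [5] when feedback is unlimited and $H\to\infty$.

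## 3 Problem formulation and Constrained Bi-level Setup

We identify a parameter with the functions $\theta=(r,c)$ it represents. Throughout, the model class $\Theta\subset L^\infty(\mu)^2$ is compact and contains $(r_e,c_e)$. Compactness holds, for example, for a network that is uniformly Lipschitz in a compact set of weights.

We also assume that every cost in $\Theta$ is *strictly feasible*: it has negative long-run average under some stationary policy with bounded density.

**The lower-level optimization problem.** With $\mathcal H(\pi)=-E^\pi\sum_h\log\pi_h(a_h|s_h)$, let $\pi^H_\theta$ solve

$$\max_\pi\ J_r(\pi)+\mathcal H(\pi)\quad\text{s.t.}\quad J_c(\pi)\le0.$$

Let $\lambda\ge0$ minimize the dual function $G(\lambda)=\max_\pi\{J_{r-\lambda c}(\pi)+\mathcal H(\pi)\}$. By [5, Lemma 3.1 and Appendix D], $\pi^H_\theta$ is the soft Bellman policy for $r-\lambda c$, and

$$J_c(\pi^H_\theta)\le0,\qquad\lambda J_c(\pi^H_\theta)=0.\tag{2}$$

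Appendix B shows that $\lambda$ exists for all large $H$. The expert's policy is $\pi_e^H=\pi^H_{(r_e,c_e)}$.

**The upper-level optimization problem.** The expected cross-entropy of a prediction $u$ when the true value is $x$ is

$$\ell_\omega(x,u)=E_\xi\log\big(1+e^{-u\operatorname{sgn}(x+\omega\xi)}\big).$$

For independent $\tau_0,\tau_1\sim\pi$, the losses in [5, Equations (3) and (4)] sum to

$$L_H(\theta;\pi)=E\Big[\ell_1(D_{r_e},D_r)+\ell_1(D_{c_e},D_c)+2\ell_\omega\big(J_{c_e}(\tau_0),J_c(\tau_0)\big)\Big].$$

**Constrained bi-level optimization formulation.** The problem of [5] is

$$\min_{\theta\in\Theta}\ F_H(\theta)\triangleq L_H(\theta;\pi^H_\theta).\tag{3}$$

Given a sequence $\theta_H=(r_H,c_H)$, write $\pi_H$ and $\lambda_H$ for its policies and multipliers. We call it a *solution sequence* if

$$F_H(\theta_H)\le\inf_\Theta F_H+o(H^{-1/2}).$$

Alternating training holds the policy fixed while fitting. Accordingly, we call it a *fixed-point sequence* if

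$$F_H(\theta_H)\le\inf_{\theta\in\Theta}L_H(\theta;\pi_H)+o(H^{-1/2}).$$

These definitions include exact minimizers and exact fixed points.

## 4 The limit problem

For a stationary policy $p$ with bounded density, let $j_f(p)$ be the long-run average of $f$. Let $\eta(p)$ and $\mathrm{kl}(p\|p')$ be the long-run averages of $-\log p$ and $\log(p/p')$ under $p$. Let $\bar\pi_w$ maximize $j_w+\eta$. We write $\pi_H\to p$ if

$$\max_{h\le H-\sqrt H}\|\log\pi_{H,h}-\log p\|_\infty\to0.$$

For $\alpha>0$, let $p_\alpha$ maximize $\alpha j_{r_e}(p)+\eta(p)$ subject to $j_{c_e}(p)\le0$. This is the expert's problem at temperature $1/\alpha$. Define

$$d_r(\alpha)^2=\lim_{H\to\infty}\frac{\operatorname{Var}^{p_\alpha}J_{r_e}(\tau)}H,\qquad d_c(\alpha)^2=\lim_{H\to\infty}\frac{\operatorname{Var}^{p_\alpha}J_{c_e}(\tau)}H,\qquad g(\alpha)=j_{c_e}(\bar\pi_{\alpha r_e}).$$

The constraint has a positive multiplier when $g(\alpha)>0$ and is slack when $g(\alpha)<0$. At a zero of $g$, the multiplier and the slack both vanish. This is the degenerate case for which [5] uses Clarke subdifferentials.

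The limit objective is

$$\Phi(\alpha)=\frac{\alpha+1/\alpha}{d_r(\alpha)}+\frac{2\kappa(\alpha)}{d_c(\alpha)},\qquad
\kappa(\alpha)=\begin{cases}1,&g(\alpha)\le0,\\ \sqrt{(1+2\sqrt2)(1+2\sqrt2\,\omega^2)},&g(\alpha)>0.\end{cases}\tag{4}$$

**Lemma 4.1.** *The policy $p_\alpha$ exists. It is the unique policy of the form $\bar\pi_{\alpha r_e-\lambda c_e}$ with $\lambda\ge0$, $j_{c_e}\le0$ and $\lambda j_{c_e}=0$. If $\theta_H\to(\alpha r_e,\beta c_e)$ with $\beta>0$, then $\pi_H\to p_\alpha$. The functions $d_r,d_c,g$ are continuous. If $r_e$ and $c_e$ are nonconstant, then $d_r,d_c>0$ and the minimizers of $\Phi$ form a nonempty compact subset of $(0,\infty)$.*

The form of (4) has a simple explanation. A comparison is uncertain only when two returns nearly tie, which has probability of order $1/(d_r\sqrt H)$. An error in the direction of the reward accumulates along the trajectory and costs much more than this. An error in scale only multiplies the loss by $(\alpha+1/\alpha)/2$, and may pay for itself by making ties rarer. Violation labels contribute only when trajectories lie near the safety threshold, which produces the jump in $\kappa$.

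## 5 Analytical result

We use three further assumptions.

**Assumption 5.1.** The functions $f=r_e,c_e$ are non-lattice: $|\int e^{itf}d\mu|<1$ for all $t\ne0$.

**Assumption 5.2.** The class $\Theta$ contains $(\alpha r_e,\beta c_e)$ for all $\beta\in[1,2]$ and all $\alpha$ in an open interval containing $1$ and the minimizers of $\Phi$.

**Assumption 5.3.** Every zero of $g$ is a limit of points at which $g<0$.

Assumption 5.1 says that the values of $f$ are not confined to an arithmetic progression. Assumption 5.2 is realizability with room to rescale the outputs. Assumption 5.3 holds for all but countably many cost budgets: adding a constant to $c_e$ shifts $g$, and a real function takes only countably many values at its local minima.

Let $\mathrm n$ be the standard normal density, let $\zeta(2)=\sum_{k\ge1}k^{-2}$, and put

$$C_0=\frac{\zeta(2)\,\mathrm n(0)}{\sqrt2}\approx0.464,\qquad\beta_\omega=\sqrt{\frac{1+2\sqrt2}{1+2\sqrt2\,\omega^2}}.$$

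**Theorem 5.4.** *Under Assumptions 5.1–5.3,*

$$\lim_{H\to\infty}\sqrt H\,\inf_\Theta F_H=C_0\min_{\alpha>0}\Phi(\alpha).$$

*Every subsequence of a solution sequence has a further subsequence along which the following hold for some minimizer $\alpha$ of $\Phi$.*

1. *The policies satisfy $\pi_H\to p_\alpha$.*
2. *There are $\alpha_H\to\alpha$ and $\beta_H\to\beta$ such that*
$$\operatorname{Var}_\mu(r_H-\alpha_Hr_e)+\operatorname{Var}_\mu(c_H-\beta_Hc_e)=o(1/H).$$
3. *If $g(\alpha)>0$, then $\beta=\beta_\omega$, $J_{c_e}(\pi_H)\to0$, and $\Pr(J_{c_e}(\tau)>0)\to1/2$.*
4. *If $g(\alpha)\le0$, then $\beta=1$, $\lambda_H=0$ eventually, $J_{c_e}(\pi_H)/\sqrt H\to-\infty$, and $\Pr(J_{c_e}(\tau)>0)\to0$.*

*Conversely, for every minimizer $\alpha$ of $\Phi$, some solution sequence satisfies $\pi_H\to p_\alpha$.*

The limit does not depend on the model class. To measure performance, define

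$$\mathrm{SubOptR}_H=J_{r_e}(\pi_e^H)-J_{r_e}(\pi_H),\qquad\mathrm{Reg}_H=\mathrm{SubOptR}_H+\mathcal H(\pi_e^H)-\mathcal H(\pi_H).$$

**Corollary 5.5.** *Under the same assumptions, every solution sequence satisfies $\limsup_HJ_{c_e}(\pi_H)\le0$. Along the subsequences of Theorem 5.4,*

$$\lim\frac{\mathrm{SubOptR}_H}H=j_{r_e}(p_1)-j_{r_e}(p_\alpha),\qquad\lim\frac{\mathrm{Reg}_H}H\ge\mathrm{kl}(p_\alpha\|p_1).$$

*In particular, the regret is linear in $H$ unless $p_\alpha=p_1$.*

The correct scale $\alpha=1$ requires a coincidence. Suppose that $g(1)\ne0$ and that $d_r,d_c$ are differentiable at $1$. Then $1$ can minimize $\Phi$ only if

$$\frac{d_r'(1)}{d_r(1)^2}+\kappa(1)\frac{d_c'(1)}{d_c(1)^2}=0.$$

Multiplying $c_e$ by a positive number leaves every $p_\alpha$ unchanged and rescales only the second term. Unless both derivatives vanish, this equation holds for at most one such number.

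Alternating training has no such bias.

**Theorem 5.6.** *Under Assumptions 5.1 and 5.2, every fixed-point sequence satisfies $\pi_H\to p_1$, $\mathrm{Reg}_H=o(H)$ and $\limsup_HJ_{c_e}(\pi_H)\le0$.*

For $\omega=1$ this is expected, since cross-entropy is a proper loss. The theorem also covers exact violation labels, for which the likelihood is misspecified.

## 6 Examples

**A cost that sets the temperature.** Take one state, $A=[0,1]^2$ and $r_e(a)=a_1+a_2$. Let $\bar a(t)$ and $v(t)$ be the mean and standard deviation of the density proportional to $e^{ta}$ on $[0,1]$. For $\alpha_0\in(0,\frac12]\cup[2,\infty)$, set

$$c_e(a)=\pm\frac{a_1-\bar a(\alpha_0)}k,\qquad k=\frac25\Big(\alpha_0+\frac1{\alpha_0}\Big),$$

with the plus sign if $\alpha_0\le\frac12$ and the minus sign otherwise. Assumptions 5.1 and 5.3 hold, and $J_{c_e}(\pi_e^H)=0$. Take any model class satisfying Assumption 5.2.

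**Proposition 6.1.** *In this example, for every $\omega\in[0,1]$:*

1. *The unique minimizer of $\Phi$ is $\alpha_0$, and $g(\alpha_0)=0$. Every solution sequence has $\mathrm{SubOptR}_H/H\to\bar a(1)-\bar a(\alpha_0)$.*
2. *For all reward–cost pairs in an $L^\infty$ neighborhood of $(r_e,c_e)$, the minimizer of $\Phi$ is unique and is a zero of $g$.*
3. *For every $H\ge1$, $\frac{d}{d\alpha}F_H(\alpha r_e,c_e)>0$ at $\alpha=1$.*

The cost does not involve $a_2$. Nevertheless, as $\alpha_0$ varies, it makes the learned behavior in $a_2$ range from nearly uniform to nearly greedy, while the expert's behavior in $a_2$ stays fixed. Part 2 shows that convergence to the degenerate point is robust. Part 3 shows that the true parameters are not stationary at any horizon.

For $\alpha_0=\frac12$, the suboptimality is asymptotically about $0.0405H$. Theorem 5.4 of [5] states a suboptimality bound for its algorithm that vanishes as feedback grows. Proposition 6.1 shows that no such bound holds for the solutions of (3). The proof in [5] starts from the premise that the learned reward fits the collected data at least as well as $r_e$. That is a fixed-point property, and minimizing $F_H$ does not imply it.

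**An irreversible decision.** Without mixing, the incentive to avoid ties can override the constraint.

**Proposition 6.2.** *There are an MDP that violates (1) and a compact, realizable class with strictly feasible costs such that every solution sequence has $J_{c_e}(\pi_H)/H\to2/5$.*

## 7 Conclusion

In uniformly mixing environments, the long-horizon solution of constrained bi-level PbRL is the expert's constrained policy at a temperature selected by (4). The solution satisfies the expected-cost constraint in the limit. Its temperature is determined by how predictable the feedback is, and can cause linear regret. Fixed points of alternating training have the same safety guarantee and the correct temperature.

## A Related work

**Bi-level and constrained PbRL.** The closest work is [5], which poses (3), building on the bi-level formulation of [3] and the cost loss of [2]. Convergence and sample complexity guarantees for bi-level RL appear in [3, 4, 6], and for constrained lower levels in [7]. Convergence for a single-level surrogate is studied in [8], and [9] analyzes the opposite hierarchy, with the policy as leader. The authors of [10] argue that Bradley–Terry cost models can underestimate heavy-tailed costs, which our boundedness and mixing assumptions exclude. To our knowledge, no earlier result identifies the minimizers of (3).

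**Performative prediction.** Solutions and fixed points correspond to the performatively optimal and performatively stable points of [11]. It is known that a forecaster can benefit from steering toward predictable outcomes [12, 13, 14], and [15] computes the resulting bias in a binary model. Our contribution is to determine the effect in a general class of MDPs: in the limit it changes only the temperature of the policy, and it preserves feasibility.

**Tools.** Direction and scale are known to behave differently in low-noise logistic regression [16]. Lemma C.1 uses Doeblin splitting and the martingale approach to Dobrushin's central limit theorem [17]. Lemma E.1 uses the classical Fourier smoothing method [18, Chapter 10]. Related local limit theorems appear in [19, 20]. We prove the version we need because both the chain and the summands vary with $H$.

## B Notation and soft Bellman policies

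We write $x_h=(s_h,a_h)$ and $\operatorname{osc}f=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. All laws of $x_h$ have densities, so $\mu$-null sets can be ignored. The positive constants $b,C$ do not depend on $H$ and may change between lines. Sequences may run over any infinite set of horizons.

For bounded $w$, define

$$(T_wQ)(s,a)=w(s,a)+\int P(s'|s,a)\log\Big(\int e^{Q(s',a')}da'\Big)ds'.$$

The log-integral is monotone and commutes with adding constants. Hence (1) gives

$$\operatorname{osc}(T_wQ-T_{w'}Q')\le\operatorname{osc}(w-w')+(1-\varepsilon)\operatorname{osc}(Q-Q').\tag{5}$$

The soft Bellman policy is $\pi_h\propto e^{Q_h}$, where $Q_H=0$ and $Q_h=T_wQ_{h+1}$. By contraction modulo constants, there are a bounded $\bar Q_w$ and a number $\varrho(w)$ with $T_w\bar Q_w=\bar Q_w+\varrho(w)$.

Set $\bar\pi_w\propto e^{\bar Q_w}$ and $\bar V=\log\int e^{\bar Q_w}da$. Then $\log\bar\pi_w=w-\varrho(w)+P\bar V-\bar V$. Averaging under the stationary law of $p$ gives

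$$\varrho(w)-j_w(p)-\eta(p)=\mathrm{kl}(p\|\bar\pi_w).\tag{6}$$

Stationary state densities are at least $\varepsilon$, so the right side vanishes only for $p=\bar\pi_w$.

By (5), $Q_h$ and $\bar Q_w$ have oscillation at most $\operatorname{osc}(w)/\varepsilon$. This also bounds the absolute log-densities of their policies. If $Q_h$ is computed for $w'$, then

$$\operatorname{osc}(Q_h-\bar Q_w)\le\frac{\operatorname{osc}(w'-w)+(1-\varepsilon)^{H-h}\operatorname{osc}w}{\varepsilon}.\tag{7}$$

Call $(\pi_H)$ *regular* if $\pi_H$ is the soft Bellman policy for $w_H$ and $w_H\to w$ in $L^\infty$. By (7), a regular sequence satisfies $\pi_H\to\bar\pi_w$.

**Bounded multipliers.** Suppose $p$ has bounded density and $j_c(p)<0$. For all large $H$ and all $(r',c')$ near $(r,c)$, evaluating the Lagrangian at $p$ gives $G(\lambda)\ge H(b\lambda-C)$. Also $G(0)\le CH$. Thus dual minimizers exist and are uniformly bounded on any compact set of pairs with strictly feasible costs. In particular, every sequence in $\Theta$ has a subsequence with regular policies.

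## C Basic estimates

**Lemma C.1.** *Let $(\pi_H)$ be regular with limit $\bar\pi_w$.*

1. *For bounded $f$, the quantities $J_f(\pi_H)/H$ and $\operatorname{Var}J_f(\tau)/H$ converge to the long-run mean and variance under $\bar\pi_w$. These limits are continuous in $(w,f)$. Moreover, $\operatorname{Var}J_f(\tau)\le2H(\operatorname{osc}f)^2/\varepsilon$.*
2. *There is $b>0$ such that, for all bounded $f$ and $H\ge4$,*
$$\operatorname{Var}J_f(\tau)\ge bH\operatorname{Var}_\mu f,\qquad|Ee^{iJ_f(\tau)}|\le\exp\Big(-bH\Big(1-\Big|\int e^{if}d\mu\Big|\Big)\Big).$$
3. *If $\operatorname{osc}f_H\to0$ and $\operatorname{Var}J_{f_H}(\tau)\to V<\infty$, then $J_{f_H}(\tau)-J_{f_H}(\pi_H)\Rightarrow N(0,V)$.*

*Proof.* (1) Let $K_h$ be the kernel from $x_h$ to $x_{h+1}$. By the mixing assumption, it contracts oscillation and total variation by $1-\varepsilon$. Therefore

$$|\operatorname{Cov}(f(x_h),f'(x_{h+k}))|\le E|f(x_h)|\,(1-\varepsilon)^k\operatorname{osc}f'.\tag{8}$$

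Centering $f$ and summing gives the variance bound.

By (7), $K_h$ converges uniformly in total variation to the kernel of $\bar\pi_w$ for $h+1\le H-\sqrt H$. By contraction, the law of $x_h$ converges uniformly to the stationary law for $\sqrt H\le h\le H-\sqrt H$. Thus the time averages of the mean and of each fixed-lag covariance converge. Inequality (8) allows summation over lags. The same argument proves continuity, since $\operatorname{osc}(\bar Q_w-\bar Q_{w'})\le\operatorname{osc}(w-w')/\varepsilon$.

(2) The policy densities are uniformly bounded below. Hence $K_h=\delta\mu+(1-\delta)K_h'$ for some $\delta\in(0,1)$ and Markov kernels $K'_h$. Generate the chain using independent coins to choose between these two parts.

Call an odd time $h\le H-2$ *isolated* if both $x_h$ and $x_{h+1}$ are drawn from $\mu$. The number $M$ of isolated times is binomial with parameters $\lfloor(H-1)/2\rfloor$ and $\delta^2$. Given the coins and all other $x_h$, the isolated variables are independent with law $\mu$. Consequently,

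$$\operatorname{Var}J_f(\tau)\ge EM\cdot\operatorname{Var}_\mu f,\qquad|Ee^{iJ_f(\tau)}|\le E\Big|\int e^{if}d\mu\Big|^M.$$

Both claims follow with $b=\delta^2/4$.

(3) The function $W_h(x)=E[\sum_{j\ge h}f_H(x_j)\mid x_h=x]$ has oscillation at most $\delta_H=\operatorname{osc}(f_H)/\varepsilon$. The centered sum is the sum of the martingale differences $W_h(x_h)-E[W_h(x_h)\mid x_{h-1}]$, with an unconditional mean at $h=0$. These are bounded by $\delta_H$.

Their conditional variances $\nu_h(x_{h-1})$ lie in $[0,\delta_H^2]$, and $E\sum_h\nu_h\to V$. By (8),

$$\operatorname{Var}\sum_h\nu_h\le\frac{2\delta_H^2}{\varepsilon}E\sum_h\nu_h\to0.$$

A martingale array with uniformly vanishing increments, whose total conditional variance tends in probability to a constant $V$, converges to $N(0,V)$ [21, Corollary 3.1 and the following remarks]. □

## D Proof of Lemma 4.1

Let $\theta_H\to(\alpha r_e,\beta c_e)$. Along any subsequence on which the bounded multipliers converge, the policies converge to some $p=\bar\pi_{\alpha r_e-\lambda c_e}$ with $\lambda\ge0$. By (2) and Lemma C.1, $j_{c_e}(p)\le0$ and $\lambda j_{c_e}(p)=0$.

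For any feasible stationary $p'$, equation (6) gives

$$[\alpha j_{r_e}(p)+\eta(p)]-[\alpha j_{r_e}(p')+\eta(p')]=\mathrm{kl}(p'\|p)-\lambda j_{c_e}(p')\ge\mathrm{kl}(p'\|p).\tag{9}$$

Thus any policy satisfying these conditions is the unique maximizer $p_\alpha$. This also proves convergence of the whole sequence.

The stationary multipliers just obtained are locally bounded in $(\alpha,r_e,c_e)$, and the conditions characterizing $p_\alpha$ pass to limits. Uniqueness and Lemma C.1 therefore make $d_r,d_c,g$ jointly continuous in $(\alpha,r_e,c_e)$.

Lemma C.1 also gives positivity of $d_r,d_c$ and a bound on $d_r$ independent of $\alpha$. Hence $\Phi(\alpha)\to\infty$ as $\alpha\to0$ or $\alpha\to\infty$. Finally, $\Phi$ is lower semicontinuous because $\{g>0\}$ is open. □

## E Local limits of the losses

Fix a regular sequence. Throughout this section, $Y_f$ denotes either $J_f(\tau_0)$ or $D_f$. Lemma C.1 also applies to $D_f$, with mean zero and twice the variance, because $D_f$ is a difference of independent copies.

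Fix a bounded non-lattice $f$ and set $X_H=Y_f$. Let $d^2=\lim\operatorname{Var}X_H/H$, which is positive. Suppose $EX_H/\sqrt H\to m\in[-\infty,\infty]$. Put $\rho=\mathrm n(m/d)/d$, with $\rho=0$ if $m$ is infinite.

**Lemma E.1.** *We have $\sup_y\Pr(y\le X_H\le y+1)\le C/\sqrt H$. Suppose also that*

$$\operatorname{osc}\tilde f_H\to0,\qquad\operatorname{Cov}(Y_{\tilde f_H},X_H)=0,\qquad\operatorname{Var}Y_{\tilde f_H}\to V<\infty.$$

*With $Z_H=Y_{\tilde f_H}-EY_{\tilde f_H}$,*

$$\sqrt H\,\mathrm{Law}(X_H,Z_H)\to\rho\,dx\otimes N(0,V)$$

*vaguely, that is, against continuous functions of compact support.*

*Proof.* Let $\chi_H(t,u)=Ee^{it(X_H-EX_H)+iuZ_H}$. Applying Lemma C.1(3) to $tf/\sqrt H+u\tilde f_H$ gives

$$\chi_H(t/\sqrt H,u)\to e^{-(d^2t^2+Vu^2)/2}.\tag{10}$$

We claim that, for fixed $u,T$ and large $H$,

$$|\chi_H(t,u)|\le Ce^{-bHt^2}\qquad(|t|\le T).\tag{11}$$

If $\operatorname{osc}f'\le1$, then

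$$1-\Big|\int e^{if'}d\mu\Big|\ge\frac12\iint\big(1-\cos(f'(x)-f'(y))\big)\,d\mu(x)\,d\mu(y)\ge\frac14\operatorname{Var}_\mu f'.$$

For $|t|\le t_0=1/(2\operatorname{osc}f)$, apply this to $f'=tf+u\tilde f_H$. Its variance is at least $\frac12t^2\operatorname{Var}_\mu f-u^2\operatorname{Var}_\mu\tilde f_H$. Lemma C.1(2) first gives $\operatorname{Var}_\mu\tilde f_H=O(1/H)$ and then gives (11) on this range.

For $t_0\le|t|\le T$, we have

$$\Big|\int e^{i(tf+u\tilde f_H)}d\mu\Big|\le\Big|\int e^{itf}d\mu\Big|+|u|\operatorname{osc}\tilde f_H.$$

The right side is eventually bounded away from $1$. Lemma C.1(2) now completes (11).

Let $k(x)=\operatorname{sinc}^2x+\operatorname{sinc}^2(\sqrt2x)$. This function is positive and integrable, and $k(x)=\int\hat k(t)e^{itx}dt$ for a continuous, compactly supported $\hat k$. Thus

$$Ek(X_H-y)\le\int|\hat k(t)\chi_H(t,0)|\,dt\le C/\sqrt H,$$

which proves the first assertion. For fixed $t',u$,

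$$\begin{aligned}
\sqrt H\,E\big[k(X_H)e^{it'X_H+iuZ_H}\big]
&=\int\hat k(t/\sqrt H-t')\,e^{itEX_H/\sqrt H}\,\chi_H(t/\sqrt H,u)\,dt\\
&\to\rho\,e^{-Vu^2/2}\int k(x)e^{it'x}dx.
\end{aligned}$$

For finite $m$, this follows from (10), (11), dominated convergence and Fourier inversion. For infinite $m$, the integrand without its oscillating factor converges in $L^1$, so the Riemann–Lebesgue lemma gives zero.

By Lévy's continuity theorem, the measures in the statement converge weakly after multiplication by $k(x)$. Since $k$ is positive and continuous, vague convergence follows. □

Put $I_\omega(\alpha)=\zeta(2)(1/\alpha+\omega^2\alpha)$. For $\alpha>0$ and $n\in\mathbb R$, we have the identity

$$\int_{\mathbb R}\ell_\omega(x,\alpha x+n)\,dx=I_\omega(\alpha)+\frac{n^2}{2\alpha}.\tag{12}$$

To verify it, write, for $y=\pm1$,

$$\log(1+e^{-yu})=\log(1+e^{-|u|})+|u|\mathbf 1\{yu<0\}.$$

With $u=\alpha x+n$, the first term integrates to $\zeta(2)/\alpha$. Given $\xi$, the second is supported between $-\omega\xi$ and $-n/\alpha$, and integrates to $(n-\alpha\omega\xi)^2/(2\alpha)$. Now use $E\xi=0$ and $E\xi^2=2\zeta(2)$.

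**Lemma E.2.**

1. *For each $\alpha>0$, $\sqrt H\,E\ell_\omega(X_H,\alpha X_H)\to\rho I_\omega(\alpha)$.*
2. *Let $m$ be finite and let $f_H$ converge in $L^\infty$. Define*
$$\alpha_H=\frac{\operatorname{Cov}(Y_{f_H},X_H)}{\operatorname{Var}X_H},\qquad N_H=Y_{f_H}-\alpha_HX_H.$$
*The sequence $\alpha_H$ is bounded. If $\alpha_H\to\alpha$ and $EN_H^2\to\Delta\in[0,\infty]$, then*
$$\liminf\sqrt H\,E\ell_\omega(X_H,Y_{f_H})\ge\begin{cases}\rho\big(I_\omega(\alpha)+\Delta/(2\alpha)\big),&\alpha>0,\\ \infty,&\alpha\le0.\end{cases}$$

*Proof.* (1) The function $x\mapsto\ell_\omega(x,\alpha x)$ is continuous and decays exponentially. Lemma E.1 gives convergence after truncation, and its interval bound controls the tails. Apply (12).

(2) Boundedness of $\alpha_H$ follows from Cauchy–Schwarz and Lemma C.1. Set

$$R_H=\max\{1,(EN_H^2)^{1/2}\},\qquad\tilde f_H=(f_H-\alpha_Hf)/R_H.$$

Then $\operatorname{osc}\tilde f_H\to0$. This is immediate if the limit of $f_H-\alpha_Hf$ is constant. Otherwise, Lemma C.1(2) gives $R_H\to\infty$, with the same conclusion.

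Pass to a subsequence that attains the lower limit and on which the mean and variance of $W_H=N_H/R_H$ converge. Let $W$ be a possibly degenerate Gaussian with these limiting moments. By construction $W_H$ is uncorrelated with $X_H$, so Lemma E.1 gives

$$\sqrt H\,\mathrm{Law}(X_H,W_H)\to\rho\,dx\otimes\mathrm{Law}(W)\quad\text{vaguely}.$$

Suppose $\Delta=\infty$. Then $EW^2=1$, so $\Pr(\varsigma W>\delta)>0$ for some sign $\varsigma$ and some $\delta>0$. The event

$$\{-2<\varsigma X_H<-1,\ \varsigma W_H>\delta\}$$

is defined by an open set, and therefore has probability at least $b/\sqrt H$ eventually. On this event, the label is $-\varsigma$ with probability at least $1/2$, while $\varsigma Y_{f_H}\ge\delta R_H-2|\alpha_H|\to\infty$. The scaled loss therefore diverges.

Suppose $\Delta<\infty$. Then $R_H\to R<\infty$ and $E(RW)^2=\Delta$. The nonnegative functions $\ell_\omega(x,\alpha_Hx+R_Hw)$ converge locally uniformly to a function that is continuous off $\{x=0\}$. Hence the lower limit is at least

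$$\rho\,E\int\ell_\omega(x,\alpha x+RW)\,dx.$$

For $\alpha>0$, apply (12). For $\alpha\le0$, the integrand is at least $\frac12\log(1+e^{-RW})$ on $x>0$, so the integral is infinite. □

## F Proof of Theorem 5.4 and Corollary 5.5

We first describe every sequence whose loss has the optimal order.

**Lemma F.1.** *Suppose Assumption 5.1 holds and $\sqrt HF_H(\theta_H)$ is bounded. Along a subsequence, there are $\alpha_H\to\alpha>0$ and $\beta_H\to\beta>0$, the policies are regular with limit $p_\alpha$, and $J_{c_e}(\pi_H)/\sqrt H\to m\in[-\infty,0]$. Define $q=2\sqrt2\exp(-m^2/(2d_c(\alpha)^2))$ and*

$$\Psi(\alpha',\beta')=\frac{\alpha'+1/\alpha'}{d_r(\alpha)}+\frac{(1+q\omega^2)\beta'+(1+q)/\beta'}{d_c(\alpha)}.$$

*Then:*

1. *If $m=-\infty$, then $\lambda_H=0$ eventually and $g(\alpha)\le0$.*
2. *If $g(\alpha)>0$, then $m=0$ and $J_{c_H}(\pi_H)=0$ eventually.*
3. *We have $\liminf\sqrt HF_H(\theta_H)\ge C_0\Psi(\alpha,\beta)$. Equality implies the variance conclusion of Theorem 5.4(2). If $m$ is finite, equality also implies*
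$$J_{c_H}(\pi_H)-\beta_HJ_{c_e}(\pi_H)\to0.\tag{13}$$

*Proof.* Pass to a subsequence with $\theta_H\to(r,c)$ and $\lambda_H\to\lambda$. Let $\alpha_H,\beta_H$ be the regression coefficients of Lemma E.2 for the reward and the cost. The cost comparison and the violation label have the same coefficient. Passing to a further subsequence, assume that these coefficients, the second moments of the three residuals, and $J_{c_e}(\pi_H)/\sqrt H$ converge in the extended reals.

Apply Lemma E.2(2) to the two comparison losses. It gives $\alpha,\beta>0$ and bounded residual variances. By Lemma C.1(2),

$$r=\alpha r_e+k_r,\qquad c=\beta c_e+k_c$$

for some constants $k_r,k_c$. By Lemma C.1(3), $J_{c_H}(\tau)$ lies on each side of its mean with probability tending to $1/2$.

*Case $m=+\infty$.* Here $z=1$ with probability tending to one. By (2), the predicted cost is nonpositive with probability at least $1/2-o(1)$. The classification loss is then bounded away from zero, a contradiction.

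*Case $m=-\infty$.* Here $z=-1$ with probability tending to one. If $\lambda_H>0$ infinitely often, then $J_{c_H}(\pi_H)=0$ at those horizons, giving the same contradiction. Thus $\lambda_H=0$ eventually and the limit policy is $\bar\pi_{\alpha r_e}$. Also $g(\alpha)=\lim J_{c_e}(\pi_H)/H\le0$, so this policy is $p_\alpha$.

*Case $m$ finite.* Lemma E.2(2) now applies to the classification loss and gives

$$J_{c_H}(\pi_H)-\beta_HJ_{c_e}(\pi_H)=O(1).\tag{14}$$

Dividing by $H$ shows that $k_c=0$. Dividing by $\sqrt H$ and using (2) shows that $m\le0$. The limit policy is $\bar\pi_{\alpha r_e-\lambda\beta c_e}$ and has average true cost zero, so it equals $p_\alpha$ by Lemma 4.1. If $g(\alpha)>0$, then necessarily $\lambda>0$. In that case $J_{c_H}(\pi_H)=0$ eventually, and (14) gives $m=0$.

Finally, add the bounds from Lemma E.2. The three values of $\rho$ are

$$\frac{\mathrm n(0)}{\sqrt2\,d_r(\alpha)},\qquad\frac{\mathrm n(0)}{\sqrt2\,d_c(\alpha)},\qquad\frac{\mathrm n(m/d_c(\alpha))}{d_c(\alpha)}.$$

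The third loss is counted twice, and is bounded below by zero when $m=-\infty$. The sum is $C_0\Psi(\alpha,\beta)$ plus positive multiples of the applicable residual limits $\Delta$. Equality forces these limits to vanish. Together with Lemma C.1(2), this proves part 3. □

We will use the elementary identity

$$\min_{\beta>0}\Big\{(1+q\omega^2)\beta+\frac{1+q}\beta\Big\}=2\sqrt{(1+q)(1+q\omega^2)}.\tag{15}$$

The minimum is strictly increasing in $q$. For $0\le q\le2\sqrt2$, its unique minimizer $\beta(q)=\sqrt{(1+q)/(1+q\omega^2)}$ lies in $[1,2]$.

*Proof of Theorem 5.4.* **Upper bound.** Take $\alpha$ in the interval of Assumption 5.2.

If $g(\alpha)>0$, use the constant sequence $\theta=(\alpha r_e,\beta_\omega c_e)$. Its multipliers cannot have zero as a limit point, by (2) and Lemma C.1. Hence $J_{c_e}(\pi_H)=0$ eventually, and $m=0$.

If $g(\alpha)<0$, use $\theta=(\alpha r_e,c_e)$. Then $J_{c_e}(\pi_H)/H\to g(\alpha)$, and $m=-\infty$.

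In both cases, Lemma 4.1 and Lemma E.2(1), applied along regular subsequences, give $\sqrt HF_H(\theta)\to C_0\Phi(\alpha)$. If $g(\alpha)=0$, Assumption 5.3 supplies $\alpha^{(n)}\to\alpha$ with $g(\alpha^{(n)})<0$, and then $\Phi(\alpha^{(n)})\to\Phi(\alpha)$. Therefore

$$\limsup\sqrt H\inf_\Theta F_H\le C_0\min\Phi.$$

**Lower bound and identification.** Apply Lemma F.1 to any subsequence of a solution sequence. If $g(\alpha)>0$, then $q=2\sqrt2$. Otherwise $q\ge0$. In both cases, (15) gives

$$C_0\min\Phi\ge\limsup\sqrt HF_H(\theta_H)\ge\liminf\sqrt HF_H(\theta_H)\ge C_0\Psi(\alpha,\beta)\ge C_0\Phi(\alpha).$$

All these inequalities are equalities. Thus $\alpha$ minimizes $\Phi$, and parts 1 and 2 hold. Since the initial subsequence was arbitrary, the optimal value converges as stated.

If $g(\alpha)>0$, equality in (15) gives $\beta=\beta_\omega$. Equation (13) and Lemma F.1(2) give $J_{c_e}(\pi_H)\to0$. If $g(\alpha)\le0$, equality forces $q=0$ and $\beta=1$. Then $m=-\infty$, and Lemma F.1(1) applies. The violation probabilities follow from Lemma C.1(3).

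**Converse.** At a minimizer with $g(\alpha)\ne0$, the constant sequence above is a solution sequence. At a minimizer with $g(\alpha)=0$, use $(\alpha^{(n(H))}r_e,c_e)$ with $n(H)\to\infty$ sufficiently slowly. Lemma 4.1 gives $\pi_H\to p_\alpha$. □

*Proof of Corollary 5.5.* The safety claim follows from parts 3 and 4 of the theorem, since they apply within every subsequence. Lemma 4.1 gives $\pi^H_e\to p_1$. Average rewards converge by Lemma C.1. Average entropies also converge, because the log-densities are uniformly bounded and converge uniformly outside $o(H)$ steps. Now apply (9) with $\alpha=1$, $p=p_1$ and $p'$ equal to the limit of $\pi_H$. □

## G Proof of Theorem 5.6

Start from any subsequence, and pass to one on which the policies are regular and $J_{c_e}(\pi_H)/\sqrt H$ converges in the extended reals. By the fixed-point property and Lemma E.2(1),

$$F_H(\theta_H)\le L_H((r_e,c_e);\pi_H)+o(H^{-1/2})=O(H^{-1/2}).$$

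Thus Lemma F.1 applies. Compare $\theta_H$ with $(r_e,\beta(q)c_e)\in\Theta$, keeping the policy fixed. Lemmas E.2(1) and F.1 give

$$C_0\Psi(\alpha,\beta)\le\liminf\sqrt HF_H(\theta_H)\le C_0\Psi(1,\beta(q)).$$

The unique minimizer of $\Psi$ is $(1,\beta(q))$. Hence $\alpha=1$, and equality holds in Lemma F.1(3). It follows that $\pi_H\to p_1$, and $\mathrm{Reg}_H=o(H)$ as in Corollary 5.5.

If $m=-\infty$, the true cost is eventually negative. Otherwise, (2) and (13) give $J_{c_e}(\pi_H)\le o(1)$. The initial subsequence was arbitrary, so these conclusions hold for the whole sequence. □

## H Proofs of Propositions 6.1 and 6.2

*Proof of Proposition 6.1.* Say that a coordinate has tilt $t$ if its density is proportional to $e^{ta}$. We have $g(\alpha)=\pm(\bar a(\alpha)-\bar a(\alpha_0))/k$, whose derivative never vanishes. Under $p_\alpha$ the coordinates are independent. Their tilts are $(\alpha,\alpha)$ if $g(\alpha)\le0$, and $(\alpha_0,\alpha)$ otherwise. Since there is only one state, these are also the exact finite-horizon policies.

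(1) On $\{g\le0\}$,

$$\Phi(\alpha)=\frac{(\alpha+1/\alpha)/\sqrt2+2k}{v(\alpha)}.\tag{16}$$

In particular, $\Phi(\alpha_0)<3.77\,k/v(\alpha_0)$. On $\{g>0\}$ we have $d_c=v(\alpha_0)/k$, so

$$\Phi(\alpha)>\frac{2\sqrt{1+2\sqrt2}\;k}{v(\alpha_0)}>\frac{3.91\,k}{v(\alpha_0)}.$$

It remains to minimize (16).

Suppose $\alpha\le\alpha_0\le1/2$. Then $k\alpha\le1/2$, and the logarithmic derivative of the numerator is

$$-\frac{1-\alpha^2}{\alpha(1+\alpha^2+2\sqrt2\,k\alpha)}<-0.56.$$

The derivative of $v^2$ is the third central moment of a variable in $[0,1]$, so $|(\log v)'|\le1/2$. Thus (16) has strictly negative derivative up to $\alpha_0$.

Suppose $\alpha\ge\alpha_0\ge2$. The numerator has positive derivative. Also $v(t)^2=t^{-2}-(2\sinh(t/2))^{-2}$, and with $u=t/2$,

$$(v^2)'(t)=\frac14\Big(\frac{\cosh u}{\sinh^3u}-\frac1{u^3}\Big)\le0.$$

The last step is Lazarević's inequality $\sinh^3u\ge u^3\cosh u$. It follows by comparing Taylor coefficients, since $(3^n-3)/4\ge n(n-1)(n-2)$ for odd $n\ge3$. Thus (16) has strictly positive derivative from $\alpha_0$ onward.

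In both cases $\alpha_0$ is the unique minimizer. The expert has tilts $(\alpha_0,1)$, so Corollary 5.5 gives the stated suboptimality.

(2) Since $d_r\le\operatorname{osc}r_e$, the minimizers remain in a fixed compact interval under small perturbations. On this interval, $g$ and the formula for $\Phi$ on $\{g\le0\}$ are smooth expressions in moments of the density proportional to $e^{\alpha r_e}$. They therefore change little in $C^1$.

Hence $g$ keeps a unique zero in the interval, and $\Phi$ stays strictly monotone on the side where $g\le0$. On the other side, the gap between $3.77$ and $3.91$ persists by the joint continuity proved in Appendix D.

(3) Near $\alpha=1$, only the tilt of $a_2$ varies, so both cost losses are constant. Since $\partial_u\ell_1(x,u)=0$ at $u=x$, the derivative equals that of $E\,\mathsf h(D_{r_e})$ with respect to the tilt $t$ of $a_2$. Here $\mathsf h(x)=\ell_1(x,x)$ is even and strictly decreasing in $|x|$.

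The difference of two independent coordinates with tilt $t>0$ has density proportional to $\sinh(t(1-|x|))$ on $[-1,1]$. This density is symmetric and unimodal. Up to an additive constant, its score in $t$ is $(1-|x|)\coth(t(1-|x|))$, which is strictly decreasing in $|x|$.

The variable $D_{r_e}$ is a sum of $2H$ independent differences of this kind. Convolution with a symmetric unimodal density preserves evenness and strict decrease in $|x|$. Thus the conditional mean of $\mathsf h(D_{r_e})$ given any one difference has both properties.

The derivative is therefore a sum of $H$ covariances, each between two strictly decreasing functions of the same nonconstant variable $|x|$. Each covariance is positive. □

*Proof of Proposition 6.2.* At the initial state, the agent chooses a branch $i\in\{0,1\}$ and stays there. Subsequent states are $(i,u)$, with a fresh uniform $u\in[-1,1]$ at each step. Subsequent actions have no effect. Set $r_e=i+u$ and $c_t=i+u-t$, both zero at the initial state. Let $c_e=c_{1/10}$ and

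$$\Theta=\{(\alpha r_e,\beta c_t):\alpha,\beta\in[1/2,2],\ t\in[1/10,9/10]\}.$$

Choosing branch $0$ shows that all costs are strictly feasible. The unconstrained soft policy chooses branch $1$ with probability $\sigma(\alpha(H-1))$. For large $H$ this exceeds $t$, so the constrained policy chooses branch $1$ with probability exactly $t$.

Consider a violation label, or a comparison between different branches. By Hoeffding's inequality, the true and predicted values have the same sign and magnitude at least $bH$, except with exponentially small probability. Losses are always $O(H)$, so these terms contribute $O(e^{-bH})$, uniformly on $\Theta$.

Conditional on equal branches, the two comparison losses have a total mean $B_H(\alpha,\beta)$ that depends on neither $t$ nor the branch. Under this conditioning, $D_{r_e}$ is symmetric and unimodal with variance $O(H)$. By Chebyshev's inequality and unimodality, $\Pr(|D_{r_e}|\le1)\ge b/\sqrt H$. Since $\ell_1(x,u)\ge\mathsf h(1)>0$ for $|x|\le1$, we get $B_H\ge b/\sqrt H$.

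Consequently,

$$F_H=\big(t^2+(1-t)^2\big)B_H(\alpha,\beta)+O(e^{-bH}).$$

Replacing $t$ by $1/2$ lowers the main term by $2(t-1/2)^2B_H$. Every solution sequence therefore has $t_H\to1/2$. Its true cost is $(t_H-1/10)(H-1)$, which proves the claim. □

## I Limitation

The main theorem concerns global solutions of the undiscounted population problem. It gives no convergence rate in $H$ and does not describe the iterates of a particular algorithm. It also does not cover lattice-valued returns, model classes that grow with $H$, or deterministic dynamics with more than one state. Strict feasibility excludes a nonnegative cost with zero budget, as used in the experiments of [5], so we draw no conclusion about those experiments.
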